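# An Elementary Proof of Solvability and Boundedness for Strictly Feasible $P_*$-Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite complementarity problem with a continuous $P_*$-mapping and a strictly feasible point has a nonempty, bounded solution set. We give a short proof of this known theorem from the spectral theorem, the intermediate value theorem and the Bolzano–Weierstrass theorem. The proof needs no exceptional family, topological degree or fixed point theorem. One inequality serves for both conclusions and gives an explicit bound on the solutions.

## Keywords

Semidefinite Complementarity Problem, $P_*$-Mapping, Strict Feasibility, Elementary Proof

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric block-diagonal matrices with $m$ blocks of fixed sizes, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\|X\|^2=\langle X,X\rangle$. Write $X_j$ for the $j$-th block of $X$, and $X\succeq0$ ($X\succ0$) when $X$ is positive semidefinite (definite). Call a pair $(U,V)$ *complementary* if $U,V\succeq0$ and $\langle U,V\rangle=0$. Given $F:\mathbb S\to\mathbb S$, the semidefinite complementarity problem (SDCP) asks for $X\in\mathbb S$ with

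$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0. \tag{1.1}$$

A point $A$ is *strictly feasible* if $A\succeq0$ and $F(A)\succ0$.

Chen, Chen and Han [1] showed that strict feasibility makes the solution set nonempty and bounded when $F$ is a continuous $P_*$-mapping. Their proof starts from Zhang's theorem [2] that SDCP has either a solution or an exceptional family. Alternatives of this kind come from topological degree or fixed point theory [3]. Two separate asymptotic arguments then exclude exceptional families and unbounded sequences of solutions. The closest earlier results are those of Zhao and Han [4] on $P_*$-mappings in $\mathbb R^n$, and the degree-theoretic treatment of $P_*$-problems on Cartesian products by Facchinei and Pang [5, Section 3.5]. For monotone variational inequalities on compact convex sets, an elementary existence proof is known [6], but $P_*$-mappings need not be monotone.

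In this paper we prove the full theorem of [1] without the topological step. We know of no earlier proof that does so. A $P_*$-mapping is monotone on each pair of points once the blocks are suitably weighted, and weighting preserves complementarity. This has two uses. A regularized equation can be solved one real coordinate at a time, and a one-line inequality bounds both its solutions and those of SDCP.

The ingredients are classical. The class $P_*$, and bounds derived from a strictly feasible point in the linear case, go back to Kojima, Megiddo, Noma and Yoshise [7]. Lemma 3.1 is a known fact about uniform $P$-functions (see [8] [9] for this theory). We prove it by elimination of variables, as in Dini's proof of the implicit function theorem (compare [10]). The regularized equation combines a Tikhonov term with a penalty term.

Section 2 introduces the weights, Section 3 contains the proof, and Section 4 concludes.

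## 2. Preliminaries

We need two standard consequences of the spectral theorem.

**Proposition 2.1** *(a) If $U,V\succeq0$, then $\langle U,V\rangle\ge\lambda_{\min}(V)\operatorname{tr}U\ge\lambda_{\min}(V)\|U\|\ge0$.*

*(b) For $X\in\mathbb S$, let $X^\pm\in\mathbb S$ be obtained by replacing each eigenvalue $\lambda$ by $\max(\pm\lambda,0)$. Then $X=X^+-X^-$, and $(X^+,X^-)$ is complementary.*

**Definition 2.1** *A mapping $F:\mathbb S\to\mathbb S$ is a $P_*$-mapping with constant $\gamma\ge0$ if, for all $X,Y\in\mathbb S$, the numbers $d_j=\langle X_j-Y_j,F_j(X)-F_j(Y)\rangle$ satisfy*

$$(1+\gamma)\sum_{d_j>0}d_j+\sum_{d_j\le0}d_j\ge0 .$$

Call $w\in[1,1+\gamma]^m$ a *weight*, and put $\langle X,Y\rangle_w=\sum_jw_j\langle X_j,Y_j\rangle$. The expression in Definition 2.1 is $\max_w\sum_jw_jd_j$. So the definition says that each pair $X,Y$ has a weight $w$ with

$$\langle X-Y,F(X)-F(Y)\rangle_w\ge0. \tag{2.1}$$

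For every weight we have $\langle X,X\rangle_w\ge\|X\|^2$. Proposition 2.1(a), applied to each block, gives

$$0\le\langle U,V\rangle\le\langle U,V\rangle_w\le(1+\gamma)\langle U,V\rangle\qquad(U,V\succeq0). \tag{2.2}$$

In particular, complementary pairs are orthogonal for every weight. Hence

$$\begin{aligned}\langle X-Y,Y^--X^-\rangle_w&=\langle X^+,Y^-\rangle_w+\langle Y^+,X^-\rangle_w+\langle Y^--X^-,Y^--X^-\rangle_w\\&\ge\|Y^--X^-\|^2.\end{aligned} \tag{2.3}$$

Taking all $w_j=1$ and using the Cauchy–Schwarz inequality shows that $X\mapsto X^-$ is continuous.

## 3. Main Result

The first lemma takes the place of degree theory.

**Lemma 3.1** *Let $G:\mathbb R^N\to\mathbb R^N$ be continuous and let $c>0$. Suppose that for all $x\ne y$ there is an index $k$ with*

$$(x_k-y_k)\big(G_k(x)-G_k(y)\big)\ge c\|x-y\|^2. \tag{3.1}$$

*Then $G$ has a zero.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. Write $x=(u,t)\in\mathbb R^{N-1}\times\mathbb R$ and $G=(H,G_N)$.

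For two points with the same $t$, the index in (3.1) cannot be $N$. So $H(\cdot,t)$ satisfies the hypothesis and has a zero $u(t)$. The function $u$ is continuous, because (3.1) for the points $(u(t),s)$ and $(u(s),s)$ gives

$$c\|u(t)-u(s)\|\le\|H(u(t),s)\|\to0\qquad(s\to t).$$

Thus $g(t)=G_N(u(t),t)$ is continuous. For the points $(u(t),t)$ and $(u(0),0)$ with $t\neq0$, the index in (3.1) must be $N$, since $H$ vanishes at both. Therefore $t\,(g(t)-g(0))\ge ct^2$, so $g(t)\to\pm\infty$ as $t\to\pm\infty$. By the intermediate value theorem $g(t)=0$ for some $t$, and then $G(u(t),t)=0$. ∎

The second lemma supplies the bound in both theorems.

**Lemma 3.2** *If $A,B\succeq0$ and $(U,V)$ is complementary, then for every weight $w$,*

$$\langle U,B\rangle+\langle U-A,V-B\rangle_w\le(1+\gamma)\langle A,B\rangle .$$

**Proof.** We have $\langle U-A,V-B\rangle_w=\langle A,B\rangle_w-\langle U,B\rangle_w-\langle A,V\rangle_w$. Apply (2.2) to each term. ∎

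The next two theorems contain Theorems 3.1 and 3.2 of [1]. For a strictly feasible point $A$, write

$$B=F(A),\qquad \beta=\lambda_{\min}(B)>0,\qquad C=(1+\gamma)\langle A,B\rangle .$$

**Theorem 3.1** *Let $F$ be a continuous $P_*$-mapping with constant $\gamma$, and let $A$ be strictly feasible. Then SDCP has a solution.*

**Proof.** For $\varepsilon>0$, define the continuous mapping

$$G(X)=F(X)+\varepsilon(X-A)-\varepsilon^{-1}(X-\varepsilon B)^- .$$

Given $X\neq Y$, take $w$ from (2.1). By (2.3), applied to $X-\varepsilon B$ and $Y-\varepsilon B$,

$$\langle X-Y,G(X)-G(Y)\rangle_w\ge\varepsilon\|X-Y\|^2 .$$

Identify $\mathbb S$ with $\mathbb R^N$ by choosing an orthonormal basis for each block. The left side is then a sum of the $N$ products in (3.1), with coefficients in $[1,1+\gamma]$. So (3.1) holds with $c=\varepsilon/((1+\gamma)N)$, and $G$ has a zero $X=X_\varepsilon$ by Lemma 3.1.

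The pair $U=(X-\varepsilon B)^+$, $V=\varepsilon^{-1}(X-\varepsilon B)^-$ is complementary and satisfies

$$U=X+\varepsilon(V-B),\qquad V=F(X)+\varepsilon(X-A). \tag{3.2}$$

Now take $w$ from (2.1) for the pair $X,A$. By (3.2),

$$\begin{aligned}\langle U-A,V-B\rangle_w&=\langle X-A,F(X)-B\rangle_w+\varepsilon\langle X-A,X-A\rangle_w+\varepsilon\langle V-B,V-B\rangle_w\\&\ge\varepsilon\|V-B\|^2=\varepsilon^{-1}\|U-X\|^2 .\end{aligned}$$

Lemma 3.2 and Proposition 2.1(a) therefore give

$$\beta\|U\|+\varepsilon^{-1}\|U-X\|^2\le C. \tag{3.3}$$

So, as $\varepsilon\to0$, $U$ stays bounded and $U-X\to0$. Along a sequence $\varepsilon\to0$, both $U$ and $X$ converge to some $X^*$, and then $V\to F(X^*)$ by (3.2). A limit of complementary pairs is complementary, so $X^*$ solves (1.1). ∎

**Theorem 3.2** *Under the same assumptions, every solution $X$ of SDCP satisfies*

$$\beta\|X\|\le\langle X,B\rangle\le C .$$

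*In particular, the solution set is bounded.*

**Proof.** Apply Lemma 3.2 to $(U,V)=(X,F(X))$, with $w$ from (2.1) for the pair $X,A$, and use Proposition 2.1(a). ∎

By continuity of $F$, the solution pairs $(X,F(X))$ are bounded as well. This completes the proof of the main result, which does not depend on the following remarks.

**Remark 3.1** The bound $\langle X,B\rangle\le C$ is attained for every $\gamma$. Take two blocks of size one and $F(x_1,x_2)=((1+\gamma)x_2,\,1-x_1)$, so that (2.1) holds with $w=(1,1+\gamma)$. The point $A=(0,1)$ is strictly feasible, with $B=(1+\gamma,1)$. The solution $X=(1,0)$ has $\langle X,B\rangle=1+\gamma=C$.

**Remark 3.2** If Brouwer's theorem is granted, the weights reduce existence to a few lines with no limit process. We use truncation and the Hartman–Stampacchia variational inequality [11]. Let $\Pi$ be the nearest-point projection onto the compact convex set $K=\{Z\in\mathbb S:0\preceq Z\preceq(1+C/\beta)I\}$. The continuous self-map $X\mapsto\Pi(X-F(X))$ of $K$ has a fixed point $X$, which satisfies

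$$\langle F(X),Z-X\rangle\ge0\qquad(Z\in K).$$

Since $\beta\|A\|\le C$, we have $A\in K$. Taking for $Z$ the matrix $X$ with its $j$-th block replaced by $A_j$ gives $\langle X_j-A_j,F_j(X)\rangle\le0$ for each $j$. Hence, with $w$ from (2.1),

$$0\le\langle X-A,F(X)-B\rangle_w\le\langle A-X,B\rangle_w\le C-\beta\|X\| .$$

So $Z=X+P$ lies in $K$ for all $P\in\mathbb S$ with $0\preceq P\preceq I$, which forces $F(X)\succeq0$. Finally, $Z=0$ gives $\langle X,F(X)\rangle\le0$, so $X$ solves (1.1).

## 4. Conclusion

For a continuous $P_*$-mapping with a strictly feasible point, solvability of SDCP and boundedness of its solutions follow from linear algebra and elementary analysis. The $P_*$ property, used in [1] only to rule out escape to infinity, also produces approximate solutions through the intermediate value theorem. Lemma 3.2 then gives a convergent sequence of these approximations and bounds every exact solution.

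## References

[1] Chen, Y., Chen, C.L. and Han, C.H. (2018) Some Properties of Solution to Semidefinite Complementarity Problem. *Journal of Applied Mathematics and Physics*, **6**, 122-129.

[2] Zhang, L.P. (2008) Solvability of Semidefinite Complementarity Problems. *Applied Mathematics and Computation*, **196**, 86-93.

[3] Isac, G., Bulavski, V. and Kalashnikov, V. (1997) Exceptional Families, Topological Degree and Complementarity Problems. *Journal of Global Optimization*, **10**, 207-225.

[4] Zhao, Y.B. and Han, J.Y. (1999) Exceptional Family of Elements for a Variational Inequality Problem and Its Applications. *Journal of Global Optimization*, **14**, 313-330.

[5] Facchinei, F. and Pang, J.-S. (2003) Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I. Springer, New York.

[6] Crouzeix, J.-P. (2016) An Elementary Proof of the Existence of Solutions of a Monotone Variational Inequality in the Finite-Dimensional Case. *Journal of Optimization Theory and Applications*. https://doi.org/10.1007/s10957-015-0760-6

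[7] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991) A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, Vol. 538, Springer, Berlin.

[8] Moré, J.J. and Rheinboldt, W.C. (1973) On P- and S-Functions and Related Classes of n-Dimensional Nonlinear Mappings. *Linear Algebra and Its Applications*, **6**, 45-68.

[9] Moré, J.J. (1974) Coercivity Conditions in Nonlinear Complementarity Problems. *SIAM Review*, **16**, 1-16.

[10] de Oliveira, O.R.B. (2017) The Implicit Function Theorem for Maps That Are Only Differentiable: An Elementary Proof. arXiv:1708.02065.

[11] Hartman, P. and Stampacchia, G. (1966) On Some Non-Linear Elliptic Differential-Functional Equations. *Acta Mathematica*, **115**, 271-310.
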